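# Efficient learning of bosonic unitaries beyond the Gaussian-entanglable class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhuang recently gave learning protocols for $t$-doped and Gaussian-entanglable bosonic unitaries, and left open whether the input Gaussian layer may be active. Here we answer this question affirmatively. Every $m$-mode unitary made of parallel $k$-mode gates between two arbitrary Gaussian layers can be learned in energy-constrained diamond norm from nonadaptive forward queries on coherent states. At fixed $k$, the query count is polynomial in $m$, the inverse accuracy, and the energy and squeezing bounds. No gap, stability or perturbative assumption is needed. For $t$-doped unitaries, this replaces an exponential dependence on accuracy and energy by a polynomial one. The result extends to constant-depth circuits of suitably energy-bounded gates between the Gaussian layers. We also show that one extra single-mode gate after a Gaussian-entanglable unitary can force exponentially many queries, and that our probe energy is optimal in $m$ up to logarithms. The main tool is a two-copy inequality that turns average agreement on coherent states into agreement on all low-energy states.

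---

Tomography of a general multimode bosonic process takes exponentially many experiments, even at bounded energy [1]. Efficient learning therefore needs a structural promise. Such promises are known for $t$-doped and Gaussian-entanglable states [2,3], Gaussian unitaries [4], and doped fermionic unitaries [5]. For qubits, shallow circuits are learnable [6], also when composed with a near-Clifford circuit [7].

The closest work is that of Zhao and Zhuang [1]. They treat $t$-doped unitaries and the Gaussian-entanglable unitaries $U_S(\bigotimes_jW_j)U_O$, where $U_O$ is passive and each $W_j$ acts on one mode. Their protocols remove the layers one at a time, and each step is analyzed as if the earlier steps were exact. They leave active input layers and parallel multimode gates open. Both cases obstruct layer removal: an active layer entangles a coherent probe before it reaches the gates, and multimode gates make the decomposition ambiguous.

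In this work, we treat both cases without identifying any layer. We prove that two unitaries of this form that agree on random coherent probes must agree on every low-energy input, however different their decompositions are. Learning then reduces to fitting the observed outputs.

## I. Results

We use the error measure of Ref. [1], the diamond norm $\|\cdot\|_\diamond^{mE}$ over inputs of mean energy at most $E\ge1$ per mode. Consider

$$
U=G_2\Big(\bigotimes_iW_i\Big)G_1. \tag{1}
$$

The $W_i$ are unitaries on disjoint, unknown blocks of at most $k$ modes. The Gaussian unitaries $G_1,G_2$ have *squeezing* at most $z$, meaning that their symplectic matrices have operator norm at most $z$. Displacements are absorbed into the $W_i$. In place of the dynamical-energy conditions of Ref. [1], we assume that for some $p\ge1$,

$$
\|H^{p/2}W_i\Pi_n\|^{2/p}\le g(n):=B(n+1)^a\qquad\text{for all }n\geq0. \tag{2}
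$$

Here $H$ is the energy of the block and $\Pi_n$ projects onto at most $n$ photons. The weakest case, $p=1$, bounds only the mean output energy. Nothing is assumed about $W_i^\dagger$.

The learner knows $k$, $p$ and the positive integers $z,B,a$. Implicit constants may depend on $a$. For $\epsilon,\delta\in(0,1)$, put $\Lambda=3mzBE/\epsilon$.

### A. Limits of efficient learning

Theorem 4 in Methods shows how little room there is beyond Eq. (1):

> A Gaussian-entanglable unitary followed by one single-mode gate and a passive layer can require $e^{\Omega(m)}$ forward queries, at any probe energy.

It also shows that coherent probes must be bright:

> Even for a single non-Gaussian gate, learning from polynomially many coherent probes requires energy $E_{\rm probe}=\Omega(mE/\log m)$ per mode.

The reason is that the norm allows all the input energy to enter one hidden mode. In particular, the probe energy in Theorem 1 of Ref. [1] cannot be held fixed as $m$ grows.

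### B. One non-Gaussian layer between arbitrary Gaussian layers

**Theorem 1 (Efficient learning of one non-Gaussian layer).** *Let $U$ satisfy Eqs. (1) and (2). A nonadaptive, forward-only protocol with coherent probes and single-copy measurements returns a unitary $\widetilde U$ of the same class such that $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}\le\epsilon$ with probability at least $1-\delta$. Its query count and per-mode probe energy are*

$$
M=\Lambda^{O(k+k^2/p)}\log\frac2\delta,\qquad
E_{\rm probe}=O\!\left(\frac{kz^{10}mE}{\epsilon^2}\log^3\Lambda\right). \tag{3}
$$

The protocol has three steps.

1. *Probing.* Choose one of two intensities at random. Draw independent Gaussian amplitudes at that intensity and send the coherent state through $U$.
2. *Measurement.* Truncate the output in the Fock basis and record a random-Clifford classical shadow [9].
3. *Selection.* Estimate the average output fidelity of every member of a finite net of the class, and return the best one.

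Selecting from a net in this way is a known route to average-case learning [8]. What is new is the worst-case guarantee.

Gaussian-entanglable unitaries are the case $k=1$ with $G_1$ passive. A $t$-doped unitary with $\kappa$-mode gates, in its compressed form [1,2], has one non-Gaussian block of $k=O(\kappa t)$ modes. Proposition 10 of Ref. [1] bounds the cost of that block by an exponential in its energy and in $1/\epsilon$. Equation (3) is polynomial in both. For $p\ge k$, the exponent $O(k)$ is optimal up to a constant factor (see Methods).

The measurement in step 2 is non-Gaussian. It can be replaced by any tomography routine for the output states, run to accuracy $\Lambda^{-O(k)}$ on $M$ probes. For the two families of Ref. [1], these outputs are the $t$-doped and Gaussian-entanglable states of Refs. [2,3]. For those families, learning the unitary therefore needs no measurement beyond those used to learn the states.

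### C. Shallow circuits between arbitrary Gaussian layers

The middle layer need not be a product. With $N$ the photon number, write $h_s(\psi)=\|(N+s)^s\psi\|^{1/s}$. Call a gate $Z$ *tame* if

$$
h_s(Z^{\pm1}\psi)\le\big(z\,h_{as}(\psi)\big)^a \tag{4}
$$

for all integers $s\ge1$ and all unit vectors $\psi$ of its modes and a reference. Every number-conserving gate is tame, including Kerr and cross-Kerr gates of any strength.

**Theorem 2 (Efficient learning of hidden shallow circuits).** *Let $U=G_2(\bigotimes_iW_i)\,C\,G_1$, with $G_1,G_2,W_i$ as above. Let $C$ be a depth-$\ell$ circuit of tame gates, each on at most $k$ modes, with arbitrary unknown connectivity. For fixed $k,\ell,a$, the conclusion of Theorem 1 holds with $M=\mathrm{poly}(\Lambda)\log(2/\delta)$ and $E_{\rm probe}=\mathrm{poly}(\Lambda)$.*

### D. A structural result behind the query bounds

Theorem 1 rests on the following statement, made precise in Theorem 3.

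> At fixed $k$, two unitaries of the form (1) that agree to inverse-polynomial accuracy on random coherent probes are close in energy-constrained diamond norm.

Known out-of-distribution bounds for general unitaries compare one average with another [11]. A worst-case bound has to use structure, because the probe ensemble gives the low-energy subspace exponentially small weight. The structure we use is that a displacement operator is a tensor product in every Gaussian frame.

## II. Discussion

For forward queries and polynomial energy growth, Theorems 1 and 4 locate the boundary of efficient learning in terms of non-Gaussian layers separated by arbitrary Gaussian unitaries. One layer needs polynomially many queries, and two layers can need exponentially many. Theorem 2 shows that non-Gaussian correlations linking all the modes are not by themselves an obstruction.

These are query bounds. The search over the net is not time-efficient, and we have not optimized the exponents. We do not know whether adaptive Gaussian measurements suffice when $G_1$ is active, or whether two layers of tame gates separated by a Gaussian unitary are learnable.

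## Methods

**Preliminary.** Let $R=(q_1,\dots,q_m,p_1,\dots,p_m)$, $D(\xi)=e^{i\xi\cdot R}$ and $H=N+m/2$. For $\mathcal U(\rho)=U\rho U^\dagger$,

$$
\|\mathcal U-\mathcal V\|_\diamond^{mE}=\sup_{\mathrm{Tr}(H\rho)\le mE}\big\|((\mathcal U-\mathcal V)\otimes\mathrm{id})(\rho)\big\|_1 .
$$

Write $\alpha\sim\nu$ when the $\alpha_j$ are independent circular complex Gaussians with $\mathbb E|\alpha_j|^2=\nu$. The average of the coherent states $|\alpha\rangle\langle\alpha|$ is then the thermal state $\rho_\nu$. For two intensities $\nu_1,\nu_2$, define the loss

$$
L(U,V)=\frac12\sum_{\nu\in\{\nu_1,\nu_2\}}\mathbb E_{\alpha\sim\nu}\Big[1-|\langle\alpha|V^\dagger U|\alpha\rangle|^2\Big].
$$

**From coherent probes to all low-energy inputs.**

**Theorem 3 (Transfer theorem).** *There are $\nu_1<\nu_2=O(kz^{10}mE\epsilon^{-2}\log^2\Lambda)$ and $\eta=\Lambda^{-O(k)}$, given in Eq. (S1), such that all $U,V$ satisfying Eqs. (1) and (2) obey*

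$$
L(U,V)\le\eta\quad\Longrightarrow\quad\|\mathcal U-\mathcal V\|_\diamond^{mE}\le\epsilon .
$$

*The Gaussian layers and the blocks of $V$ may be unrelated to those of $U$.*

*Proof idea.* Take a displacement on one output block of $U$. Pulled back through $U$, it is a few-mode operator $Y$. Pulled back through $V$, it is a product $F$ over the blocks of $V$, so $F\otimes F$ commutes with the exchange of any one block between two copies. We put a low-energy state in one copy and a nearly thermal state in the other, and exchange them block by block. Each exchange involves only $O(k)$ modes, on which thermal agreement controls all low-energy states. The resulting bound on $F-Y$ carries exactly the weight needed for Fourier inversion. Splitting a global swap into local swaps is familiar from Refs. [6,13].

**Lower bounds.**

**Theorem 4 (Limits of efficient learning).** *Take $\epsilon=1/2$, $\delta=1/3$ and $m$ large.*

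*(a) Let $E=1$. Learning $G^\dagger Z\,G\,W^{\otimes m}$ requires $e^{\Omega(m)}$ forward queries, for arbitrary probes and measurements. Here $G$ is passive, and $Z,W$ are single-mode gates obeying Eq. (2) with $p=1$, $a=2$, $B=O(1)$.*

*(b) Let $E=1$ and $m$ be even. With three non-Gaussian layers, $e^{\Omega(m)}$ queries are required even if $U^\dagger$ is available. The hard circuits use passive unitaries, the cubic gates $e^{\pm iq_1^2p_2}$, and one smooth phase gate.*

*(c) Learning $G^\dagger ZG$, with $G,Z$ as in (a), from coherent probes of energy at most $mE_{\rm probe}$ requires at least $\frac16e^{mE/(72E_{\rm probe})}$ queries.*

*Proof idea.* We hide a phase flip where no available probe has appreciable weight and apply the hybrid argument of Ref. [12]. Related qubit bounds appear in Refs. [7,8].

The dependence on $k$ is tested by the embedding used in Ref. [1]. Let one block act arbitrarily on its states of at most $m(E-\frac12)$ photons, and trivially above. This space has dimension $d\ge(mE/2k)^k$, and Eq. (2) holds for all $p$ with $a=1$, $B=\lceil mE\rceil$. Learning a $d$-dimensional unitary to small diamond error $\epsilon$ takes $\Omega(d^2/\epsilon)$ queries, even with controlled access [10]. Hence $\Omega((mE/2k)^{2k}/\epsilon)$ queries are necessary.

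---

# Supplemental information

## Supplemental Note I: Preliminary

All vectors may be entangled with a reference system, which we suppress. If a Gaussian unitary $G$ has squeezing at most $z$, so does $G^\dagger$, and $G^\dagger HG\le z^2H$.

A *passive subsystem* $K$ is a set of modes after a passive change of basis. Thermal states factorize as $\rho_\nu^K\otimes\rho_\nu^{K^\perp}$. Any $d$ linear combinations of quadratures lie in a passive subsystem of at most $d$ modes, obtained by taking their complex span in $\mathbb R^{2m}\simeq\mathbb C^m$.

For an integer $s\ge1$, define the *width* of a unit vector by

$$
w_s(\psi)=\sup_{|r|=1}\|(r\cdot R)^s\psi\|^{1/s}.
$$

It depends only on the reduced state, and does not increase on restriction to a passive subsystem. We use it only for vectors in the domain of every power of $N$.

**Lemma S1 (Widths).**

*(i) A Gaussian unitary of squeezing at most $z$ multiplies $w_s$ by at most $z$. Also $w_s(\psi\otimes\psi')\le w_s(\psi)+w_s(\psi')$.*

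*(ii) We have $w_s^{2s}\le2^s\langle(N+s)^s\rangle$ and $w_s(\rho_\nu)^2\le s(\nu+\frac12)$.*

*(iii) The annihilation operator $c$ of any passive mode satisfies $\langle c^{\dagger s}c^s\rangle\le w_s^{2s}$. Hence $\Pr[c^\dagger c>J]\le4^{-s}$ whenever $J\ge\max\{2s,8w_s^2\}$.*

*Proof.* Part (i) follows from the linear action on $R$ and from Minkowski's inequality for commuting observables.

For (ii), write $r\cdot R=(c+c^\dagger)/\sqrt2$ and expand its $s$-th power into $2^s$ words. Each word $\Omega$ obeys $\Omega^\dagger\Omega\le(N+s)^s$. A thermal quadrature is Gaussian with variance $\nu+\frac12$, and $(2s-1)!!\le s^s$.

For (iii), average $[(ce^{-i\theta}+c^\dagger e^{i\theta})/\sqrt2]^{2s}$ over $\theta$. This leaves $2^{-s}$ times a sum of $\binom{2s}s\ge2^s$ balanced words. By normal ordering, each is at least $c^{\dagger s}c^s$. On the event $c^\dagger c>J$ we have $c^{\dagger s}c^s\ge(J/2)^s$, so Markov's inequality gives the tail bound. ∎

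The loss ignores the phase of each output. The next lemma restores a common phase.

**Lemma S2 (Phase synchronization).** *For every unitary $T$,*

$$
\min_\theta\|(T-e^{i\theta})\rho_\nu^{1/2}\|_2^2\le2(2\nu+1)\,\mathbb E_{\alpha\sim\nu}\big[1-|\langle\alpha|T|\alpha\rangle|^2\big].
$$

*Proof.* Put $f(\alpha)=\langle\alpha|T|\alpha\rangle=\langle0|T_\alpha|0\rangle$, where $T_\alpha$ is $T$ conjugated by the displacement. With $|1_j\rangle$ the one-photon states,

$$
\partial_{\alpha_j}f=\langle0|T_\alpha|1_j\rangle,\qquad\partial_{\bar\alpha_j}f=\langle1_j|T_\alpha|0\rangle .
$$

By Bessel's inequality, $\sum_j|\partial_{\alpha_j}f|^2$ and $\sum_j|\partial_{\bar\alpha_j}f|^2$ are each at most $1-|f|^2$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}f\le\nu\,\mathbb E\sum_j\big(|\partial_{\alpha_j}f|^2+|\partial_{\bar\alpha_j}f|^2\big)\le2\nu\,\mathbb E(1-|f|^2).
$$

Thus $1-|\mathbb Ef|^2\le(2\nu+1)\mathbb E(1-|f|^2)$. The left side of the lemma equals $2(1-|\mathbb Ef|)$. ∎

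## Supplemental Note II: Proof of the transfer theorem

### A. Set-up

Define, in this order,

$$
\begin{gathered}
n=\Big\lceil\frac{64z^2mE}{\epsilon^2}\Big\rceil,\quad
\gamma=\frac{\epsilon^4}{2048m^2},\quad
\tau=\frac{\gamma}{16\sqrt{kg(n)}},\quad
\beta=\frac{\gamma\tau^{2k}}{12m(n+1)^k},\\
s=\Big\lceil\log_2\frac{8\sqrt k}\beta\Big\rceil,\quad
\nu_1=16z^4(n+s),\quad
\nu_2=32z^4s\nu_1,\\
\eta=\frac{\beta^2}{16(2\nu_2+1)\,[e(\nu_2+1)]^{4k}} .
\end{gathered}\tag{S1}
$$

Since $k\le m$ and $s=O(k\log\Lambda)$, these have the sizes claimed in Theorem 3.

Assume $L(U,V)\le\eta$. Write $T=V^\dagger U$ and $w=w_s$. Let $A$ and $A'$ be the input Gaussian layers of $U$ and $V$. We identify an operator $X$ on block $i$ of $U$ with the input operator $A^\dagger XA$. For fixed $i$, all such operators are supported on one passive subsystem $K_0$ of at most $2k$ modes.

Call a unit vector $\psi$ *cold* if $A\psi$ has at most $n$ photons. By Lemma S1, cold vectors have $w^2\le2z^2(n+s)\le\nu_1/8$.

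### B. Agreement on few modes

Let $\nu\in\{\nu_1,\nu_2\}$, and let $K$ be a passive subsystem of at most $4k$ modes. Call a unit vector *$(K,\nu)$-thermal* if its reduced state is $\omega^K\otimes\rho_\nu^{K^\perp}$ with $8w(\omega)^2\le\nu$.

**Lemma S3 (Local agreement).** *Let $Y$ be unitary and $F=TYT^\dagger$.*

*(i) If $\chi,\chi'$ are $(K,\nu)$-thermal, then $|\langle\chi|F-Y|\chi'\rangle|\le2\beta$.*

*(ii) Suppose $Y$ is supported on $K$, and put $F_K=\mathrm{Tr}_{K^\perp}[\rho_{\nu_2}^{K^\perp}F]\otimes I$. Then $|\langle\phi|F_K-Y|\psi\rangle|\le2\beta$ for all unit vectors $\phi,\psi$ with $8w^2\le\nu_2$.*

*Proof.* Let $P$ project onto states with at most $\nu$ photons in each mode of $K$. Each level up to $\nu$ has thermal probability at least $1/[e(\nu+1)]$. Hence

$$
P\omega P\le P\le[e(\nu+1)]^{4k}\rho_\nu^K .
$$

The loss at intensity $\nu$ is at most $2\eta$. Lemma S2 and the choice of $\eta$ therefore give $\|(T-e^{i\theta})P\chi\|\le\beta/2$, with $\theta$ independent of $\chi$. Lemma S1(iii) gives $\|(I-P)\chi\|\le\sqrt{4k}\,2^{-s}\le\beta/4$. Therefore $\|T^\dagger\chi-e^{-i\theta}\chi\|\le\beta$, and likewise for $\chi'$. This proves (i).

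For (ii), move the modes $K^\perp$ of $\phi$ and $\psi$ into the reference, and put a fixed purification of $\rho_{\nu_2}^{K^\perp}$ in their place. The new vectors are $(K,\nu_2)$-thermal. Their matrix element of $F-Y$ is $\langle\phi|F_K-Y|\psi\rangle$. ∎

Fix a block $i$ of $U$. Below, $|l\rangle$ ranges over its Fock states with at most $n$ photons.

**Lemma S4 (Anchor states).** *There are $(K_0,\nu_1)$-thermal vectors $\chi_l$ such that $\langle\chi_0|X|\chi_l\rangle=\langle0|X|l\rangle$ for every bounded operator $X$ on the block.*

*Proof.* Start from the vacuum on $K_0$, a purification of $\rho_{\nu_1}^{K_0^\perp}$, and an ancillary block in the state $|l\rangle$. Apply $A$, swap block $i$ with the ancilla, and apply $A^\dagger$. Count the ancilla as part of the reference. Then $A\chi_l$ is $|l\rangle$ on block $i$ tensored with a vector independent of $l$, which gives the matrix elements.

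The conjugated swap acts only on $K_0$ and the ancilla, and is Gaussian with squeezing at most $z^2$. The state on $K_0$ thus has $w^2\le2z^4(n+s)=\nu_1/8$. ∎

### C. Exchanging two copies

For $\xi$ in the phase space of block $i$, put $Y_\xi=W_i^\dagger D(\xi)W_i$ and $F_\xi=TY_\xi T^\dagger$.

**Lemma S5 (Exchange inequality).** *For all cold $\phi,\psi$ and all $\xi,l$,*

$$
|\langle0|Y_\xi|l\rangle|\cdot|\langle\phi|F_\xi-Y_\xi|\psi\rangle|\le6m\beta .
$$

*Proof.* Drop the index $\xi$. The operator $UYU^\dagger=G_2D(\xi)G_2^\dagger$ is a displacement. It remains one after conjugation by the output Gaussian layer of $V$, and so factorizes over modes. Consequently $A'FA'^\dagger$ is a tensor product over the blocks of $V$.

On two copies of the system, let $X_j$ be the swap of the $j$-th block of $V$, conjugated as $X_j=(A'\otimes A')^\dagger\,\mathrm{SWAP}_j\,(A'\otimes A')$. Each $X_j$ commutes with $F\otimes F$, and the product of all $X_j$ exchanges the two copies.

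Choose a passive subsystem $K_j$ of at most $4k$ modes containing the input quadratures of block $i$ of $U$ and of block $j$ of $V$. In the first copy, $X_j$ acts trivially on $K_j^\perp$. Taking the thermal partial trace over those modes gives

$$
[X_j,\;F_{K_j}\otimes F]=0. \tag{S2}
$$

Define

$$
\Phi_j=X_j\cdots X_1(\phi\otimes\chi_0),\quad
\Psi_j=X_j\cdots X_1(\psi\otimes\chi_l),\quad
c_j=\langle\Phi_j|Y\otimes F|\Psi_j\rangle .
$$

By Lemma S1, the widths of $\Phi_0,\Psi_0$ are at most $2\sqrt{\nu_1/8}+\sqrt{s(\nu_1+1/2)}\le2\sqrt{s\nu_1}$. The whole product $X_j\cdots X_1$ is a mode permutation conjugated by $A'\otimes A'$, so its squeezing is at most $z^2$. Every $\Phi_j$ and $\Psi_j$ therefore has $8w^2\le\nu_2$.

Apply Lemma S3(ii) with the second copy as reference. The unitary $F$ on that copy does not change the state of the first. Replacing $Y$ by $F_{K_j}$ thus changes each of $c_{j-1}$ and $c_j$ by at most $2\beta$. After the replacement they are equal, by Eq. (S2). Summing over at most $m$ blocks,

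$$
\big|\langle\phi|Y|\psi\rangle\langle\chi_0|F|\chi_l\rangle-\langle\phi|F|\psi\rangle\langle\chi_0|Y|\chi_l\rangle\big|\le4m\beta .
$$

By Lemmas S3(i) and S4, $\langle\chi_0|F|\chi_l\rangle$ is within $2\beta$ of $\langle\chi_0|Y|\chi_l\rangle=\langle0|Y|l\rangle$. ∎

### D. Resetting one block

Define the contraction

$$
\iota_i=\sum_l|0\rangle\langle l|\otimes|l\rangle_{\rm anc}.
$$

It moves the content of block $i$ to a fresh ancilla and leaves the block in vacuum. With the ancilla counted as reference, it maps cold vectors to cold vectors.

**Lemma S6 (Approximate commutation).** *Every cold $\psi$ satisfies $\|T\iota_iT^\dagger\psi-\iota_i\psi\|\le\sqrt{2\gamma}$.*

*Proof.* Let the block have $k'\le k$ modes. Put $\mathcal S(X)=\mathbb E_x[Y_xXY_x^\dagger]$, with $x$ a centered Gaussian of covariance $\tau^2I_{2k'}$. Weyl inversion applied to $W_i|0\rangle\langle l|W_i^\dagger$ gives

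$$
\mathcal S(|0\rangle\langle l|)=\int\frac{d\xi}{(2\pi)^{k'}}\,e^{-\tau^2|\xi|^2/2}\;\overline{\langle0|Y_\xi|l\rangle}\;Y_\xi .
$$

The integral converges strongly, and its Gaussian weight has mass $\tau^{-2k'}\le\tau^{-2k}$. The remaining coefficient is the one that appears in Lemma S5.

Each component $\langle l|_{\rm anc}\iota_i\psi$ is a multiple, of modulus at most one, of a cold vector. Summing Lemma S5 over at most $(n+1)^k$ values of $l$,

$$
|\langle\iota_i\psi|\,T\mathcal S(\iota_i)T^\dagger-\mathcal S(\iota_i)\,|\psi\rangle|\le6m\beta(n+1)^k\tau^{-2k}=\gamma/2 .
$$

It remains to remove the smoothing. By Jensen's inequality, Eq. (2) holds with $p=1$. Since $(x\cdot R)^2\le2|x|^2H$, we get $\|(Y_x-I)\Pi_n\|\le|x|\sqrt{2g(n)}$ on the block. As $\iota_i=\Pi_n\iota_i\Pi_n$ and $\mathbb E|x|\le\tau\sqrt{2k}$,

$$
\|\mathcal S(\iota_i)-\iota_i\|\le4\tau\sqrt{kg(n)}=\gamma/4 .
$$

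Hence $\operatorname{Re}\langle\iota_i\psi|T\iota_iT^\dagger\psi\rangle\ge1-\gamma$. Both vectors have norm at most one, so their squared distance is at most $2\gamma$. ∎

### E. Completion of the proof

Let $\iota$ be the composition of the resets of all blocks. The resets are contractions and preserve coldness, so Lemma S6 telescopes to

$$
\|T\iota T^\dagger\psi-\iota\psi\|\le m\sqrt{2\gamma}=\epsilon^2/32
$$

for cold $\psi$. For any vector $\chi$ we have $\iota\chi=A^\dagger|0\rangle\otimes(PA\chi)_{\rm anc}$, where $P$ is now the product of the block cutoffs $\Pi_n$. Since $PA\psi=A\psi$,

$$
\langle\iota\psi|T\iota T^\dagger\psi\rangle=\langle0|ATA^\dagger|0\rangle\,\langle\psi|T^\dagger|\psi\rangle .
$$

Thus $|\langle\psi|T|\psi\rangle|\ge1-\epsilon^2/32$. The outputs of $U$ and $V$ on a cold input therefore differ by at most $\epsilon/2$ in trace norm.

Finally, purify an arbitrary input of energy at most $mE$. After $A$ its energy is at most $z^2mE$. By Markov's inequality it lies within trace norm $2\sqrt{z^2mE/n}\le\epsilon/4$ of a cold state. Paying this error once for each unitary proves Theorem 3. ∎

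## Supplemental Note III: Proof of Theorem 1

### A. A finite net

**Lemma S7.** *The class contains a subset $\mathcal N$ with $\log|\mathcal N|=\Lambda^{O(k+k^2/p)}$ such that every $U$ in the class has $L(U,V)\le\eta/4$ for some $V\in\mathcal N$.*

*Proof.* Let $\chi$ purify $\rho_\nu$, with $\nu\in\{\nu_1,\nu_2\}$. It suffices to divide the class into that many cells, within each of which $\min_\theta\|(U-e^{i\theta}U')\chi\|\le\sqrt\eta/2$ for both intensities. We then keep one member of each nonempty cell.

Fix one of the at most $m^m$ partitions into blocks, write $W=\bigotimes_iW_i$, and use

$$
U-U'=(G_2-G_2')WG_1+G_2'(W-W')G_1+G_2'W'(G_1-G_1').
$$

*Energies.* By Lemma S1, each fixed photon-number moment of $G_1\chi$ is $\Lambda^{O(1)}$. Decomposing by the photon number $N_i$ of block $i$ and using Cauchy–Schwarz gives

$$
\|H_i^{1/2}W_iG_1\chi\|^2\le2\big\langle(N_i+1)^2g(N_i)\big\rangle_{G_1\chi}.
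$$

So $\chi$, $WG_1\chi$ and $U\chi$ all have mean energy at most some $\mathcal E=\Lambda^{O(1)}$.

*Gaussian layers.* Suppose the symplectic matrices of $G,G'$ differ in norm by $\Delta\le1/(2z)$. Taking a matrix logarithm, $G'^\dagger G$ equals $e^{iQ}$ up to phase, with $Q$ quadratic and $\pm Q\le2z\Delta H$. Since $Q$ changes the photon number by at most two, a vector $\psi$ of energy at most $\mathcal E$ satisfies

$$
\|(e^{iQ}-I)\psi\|\le2z\Delta(j+2+m)+2\sqrt{\mathcal E/j}
$$

for every cutoff $j$. This is below $\sqrt\eta/8$ for suitable $j$ and $\Delta=\Lambda^{-O(k)}$. The two Gaussian layers thus need $\exp O(m^2k\log\Lambda)$ cells.

*Middle layer.* Put

$$
u=\frac{\sqrt\eta}{20m},\quad s'=\Big\lceil\log_2\frac{\sqrt k}u\Big\rceil,\quad J=8kz^2s'(\nu_2+1),\quad J'=\lceil g(J)u^{-2/p}\rceil .
$$

By Lemma S1 at order $s'$, the component of $G_1\chi$ with more than $J$ photons in a given block has norm at most $u$. By Eq. (2), $\|(I-\Pi_{J'})W_i\Pi_J\|\le u$. If $\|\Pi_{J'}(W_i-W_i')\Pi_J\|\le u$ for all $i$, it follows that

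$$
\|(W-W')G_1\chi\|\le5mu=\sqrt\eta/4 .
$$

The matrices $\Pi_{J'}W_i\Pi_J$ lie in the unit ball of a real normed space of dimension at most $2(J+1)^k(J'+1)^k=\Lambda^{O(k+k^2/p)}$. The volume bound on covering numbers completes the count. ∎

### B. Estimation and selection

We use the following result of Ref. [9]. Apply a uniformly random Clifford unitary $\mathsf C$ to a multiqubit state $\rho$ of dimension $d$, and measure it with outcome $x$. Then $\hat\rho=(d+1)\mathsf C^\dagger|x\rangle\langle x|\mathsf C-I$ satisfies $\mathbb E\hat\rho=\rho$ and $\operatorname{Var}\mathrm{Tr}(O\hat\rho)\le3\,\mathrm{Tr}\,O^2$ for every Hermitian $O$.

In each round, draw $\nu$ uniformly from $\{\nu_1,\nu_2\}$ and then $\alpha\sim\nu$. Abort the round if $|\alpha|^2>2\nu[m+\ln(16/\eta)]$. Since $\mathbb Ee^{|\alpha|^2/2\nu}=2^m$, this has probability at most $\eta/16$. The remaining probes obey the energy bound in Eq. (3).

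Query $U$ on $|\alpha\rangle$. Measure the projector $P$ onto states with fewer than $2^j$ photons in every mode, where $j=\lceil\log_2(1024\,\mathcal E/\eta^2)\rceil$. Abort on failure. Otherwise regard the output as $mj$ qubits and record $\hat\rho$.

For $V\in\mathcal N$, set $\hat f_V=\langle\alpha|V^\dagger\hat\rho V|\alpha\rangle$, with $\hat f_V=0$ in aborted rounds. Its second moment is at most $4$. For a probe that is sent, its mean is $|\langle\alpha|V^\dagger PU|\alpha\rangle|^2$. Markov's inequality gives $\mathbb E\|(I-P)U|\alpha\rangle\|\le\eta/32$, so

$$
\big|\mathbb E\hat f_V-(1-L(U,V))\big|\le\eta/8 .
$$

Median of means over $O(\eta^{-2}\log(2|\mathcal N|/\delta))$ rounds estimates every $L(U,V)$ to within $\eta/4$, with probability at least $1-\delta$. The empirical minimizer has $L(U,\widetilde U)\le3\eta/4$. Theorem 3 now gives Theorem 1. ∎

If a tomography routine is used instead, take $\hat\rho$ to be its estimate of $U|\alpha\rangle$, with trace distance $\eta/16$ and failure probability $\delta/(2M)$. Hoeffding's inequality for the exact fidelities gives the same conclusion.

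## Supplemental Note IV: Proof of Theorem 2

Constants here may depend on $k,\ell,a$. Call a family of unit vectors on at most $2m$ modes *light* if $w_s\le(\Lambda s)^{O(1)}$ for all $s\ge1$. Lemma S1 gives

$$
w_s^2\le2h_s,\qquad h_s\le2m\,(5s+2w_{2s}^2).
$$

For the second bound, apply $(c^\dagger c)^{2s}\le(4s)^{2s}+2^{2s}c^{\dagger2s}c^{2s}$ to each mode and use Minkowski's inequality. Lightness can therefore be tested with either $w_s$ or $h_s$.

By Minkowski's inequality again, a layer of tame gates obeys Eq. (4) up to a factor $2m$. Hence lightness is preserved by any constant number of tame layers, their inverses, mode permutations, Gaussian unitaries of squeezing at most $z$, and tensor products. Vectors with $\Lambda^{O(1)}$ photons are light, and so are thermal states with $\nu=\Lambda^{O(1)}$.

Repeat Note II with $A=CG_1$ and $A'=C'G_1'$. Gaussianity of $A$ and $A'$ was used in four places.

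1. *Supports.* A block pulled back through $C$ meets at most $k^{\ell+1}$ modes. Thus $K_0$ and $K_j$ have at most $4k^{\ell+1}$ modes. Replace $k$ by $k^{\ell+1}$ in Lemma S3 and in the definitions of $s$ and $\eta$.
2. *The cutoff.* Truncate the input to $\lceil256mE/\epsilon^2\rceil$ photons, at trace-norm cost $\epsilon/8$. Its image under $A$ is light. Some $n=\Lambda^{O(1)}$ therefore makes it cold at a further cost $\epsilon/8$. This fixes $\tau$, $\beta$ and $s=O(\log\Lambda)$.
3. *Anchors.* The state of $\chi_l$ on $K_0$ does not depend on the initial state of $K_0^\perp$. Computing it with vacuum there shows that it is light, with constants independent of $\nu_1$. Choose an integer $\nu_1=\Lambda^{O(1)}$ that is at least $\max\{2s,8w_s^2\}$ for all these states.
4. *Exchanges.* The product $X_j\cdots X_1$ is a single mode permutation conjugated by $A'\otimes A'$. Thus $\Phi_j$ and $\Psi_j$ are light, uniformly in $j$. Choose an integer $\nu_2=\Lambda^{O(1)}$ that exceeds $\nu_1$ and $8w_s^2$ for all these vectors.

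The rest of Note II is unchanged and yields the transfer theorem with $\eta=\Lambda^{-O(1)}$.

In Lemma S7, the state entering each non-Gaussian layer is now light. This supplies the energy bound $\mathcal E$ and a cutoff $J=\Lambda^{O(1)}$. Equation (4) at $s=1$ implies Eq. (2) for each tame gate, with $B=O(z^a)$. Applying the middle-layer count to all $\ell+1$ layers gives $\log|\mathcal N|=\Lambda^{O(1)}$. Estimation and selection are unchanged. ∎

## Supplemental Note V: Proof of Theorem 4

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $\pi$ on $[2,\infty)$. For $\theta\ge1$, the gate $Z=e^{i\vartheta(q/\theta)}$ shifts the momentum by a bounded function of $q$. It therefore obeys Eq. (2) with $p=a=1$ and $B=O(1)$.

**Lemma S8 (Hidden phase flip).** *Let $U_0$ be an isometry and $U_\sigma=e^{i\vartheta(y_\sigma/\theta)}U_0$, where the observables $y_\sigma$ have a random index $\sigma$. Assume:*

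*(i) for each $\sigma$ there are inputs $\psi_\sigma^\pm$ of energy at most $mE$ such that, in $U_0\psi_\sigma^\pm$, the observable $y_\sigma$ has mean $\pm3\theta$ and variance at most $\theta^2/20$;*

*(ii) every allowed probe $\psi$ satisfies $\mathbb E_\sigma\Pr_{U_0\psi}[y_\sigma>\theta]\le\lambda$.*

*Then learning $\{U_0\}\cup\{U_\sigma\}$ with $\epsilon=1/2$ and $\delta=1/3$ takes at least $1/(6\sqrt\lambda)$ queries.*

*Proof.* Use the test input $(\psi_\sigma^+\otimes|0\rangle+\psi_\sigma^-\otimes|1\rangle)/\sqrt2$. By Chebyshev's inequality, its images under $U_0$ and $U_\sigma$ have overlap at most $0.1$, so they differ by more than $1.9$ in trace norm. Accept if the learner's estimate is within $1/2$ of $U_0$ on every test input. The acceptance probability is at least $2/3$ for $U_0$ and at most $1/3$ for each $U_\sigma$.

Purify the protocol, and let $\psi_t$ be its state before query $t$ when it is run with $U_0$. Replacing the queries one at a time [12], the final vectors differ by at most $\sum_t\|(U_\sigma-U_0)\psi_t\|$. By (ii), this averages to at most $2M\sqrt\lambda$. It must be at least $1/3$. ∎

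### A. Two non-Gaussian layers

Choose a smooth, real, even function $b$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}b(q+j)^2=1$. Take $b^2$ close enough to the indicator of $[-\frac12,\frac12]$ that $\mu=\int q\,b(q)^2\sin(2\pi q)\,dq>0$.

List the integers as $(l_0,l_1,\dots)=(0,1,-1,2,\dots)$. The wavefunctions $e_n=b(q)e^{2\pi il_nq}$ are orthonormal, so $W_\infty|n\rangle=e_n$ defines an isometry. Differentiating $b$ times a trigonometric polynomial of degree at most $n$ gives $\|H^{1/2}W_\infty\Pi_n\|=O(n+1)$.

Take $U_0=W_\infty^{\otimes m}$, $\sigma$ uniform in $\{\pm1\}^m$, $y_\sigma=\sigma\cdot q/\sqrt m$, and $\theta=\mu\sqrt m/3$. The inputs $(|0\rangle\mp i|1\rangle)/\sqrt2$ have energy $1$. Their outputs have position density $b^2(1\pm\sin2\pi q)$, with mean $\pm\mu$ and variance at most $1$. Products of these inputs give (i) for large $m$. Every output of $U_0$ is supported in $[-1,1]^m$, so Hoeffding's inequality gives (ii) with $\lambda=e^{-\mu^2m/18}$.

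It remains to replace $W_\infty$ by unitaries. The projector onto its range is

$$
f\mapsto b(q)\sum_jb(q+j)f(q+j),
$$

which preserves $C_c^\infty(\mathbb R)$. By Gram–Schmidt, the complement of the range has an orthonormal basis $f_1,f_2,\dots$ of finite-energy vectors.

Given $r\ge1$, choose even levels $r<n_1<n_2<\cdots$ with $n_j\ge\sum_{i\le j}\|H^{1/2}f_i\|^2$. Let $W_r$ send $|n_j\rangle$ to $f_j$, and send the other Fock states, in order, to $e_0,e_1,\dots$. Then $W_r$ is unitary, and $\|H^{1/2}W_r\Pi_n\|\le O(n+1)+\sqrt n$ uniformly in $r$.

A learner for the stated class succeeds for every $W_r$. The acceptance rule of Lemma S8 is the same for all $r$, because the test inputs use only the levels $0$ and $1$. Since $W_r\to W_\infty$ strongly, the acceptance probabilities of a fixed $M$-query protocol converge to those for the isometry. The proof of Lemma S8 gives $M\ge\frac16e^{\mu^2m/36}$. This proves (a).

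### B. Three layers with inverse queries

Let $\sigma$ be a Haar-random orthogonal matrix, put $x=\sigma q$, and take

$$
U_0=I,\qquad y_\sigma=-\sum_{j\le m/2}\big(x_{2j}+x_{2j-1}^2\big),\qquad\theta=m/12 .
$$

A passive unitary, a layer of cubic gates and a second passive unitary turn $y_\sigma$ into a multiple of one quadrature. Applying a phase gate there and undoing these steps implements $U_\sigma$.

For (i), use the coherent state displaced to $x_{2j}=-1$ for all $j$, and the vacuum. Their energies are at most $m$. The means of $y_\sigma$ are $\pm m/4$ and the variances are $O(m)$.

For (ii), fix a position $q$. Then $x$ is distributed as a nonnegative random multiple of a standard Gaussian vector $v$. Maximizing over the multiple gives

$$
y_\sigma\le\frac{(\sum_jv_{2j})^2}{4\sum_jv_{2j-1}^2}.
$$

So $y_\sigma>m/12$ forces either $\sum_jv_{2j-1}^2\le m/4$ or $|\sum_jv_{2j}|\ge m/\sqrt{12}$. Both events have probability $e^{-\Omega(m)}$, uniformly in $q$. Averaging over the position distribution of any probe gives $\lambda=e^{-\Omega(m)}$.

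The operator $U_\sigma^\dagger-I$ is also supported on $y_\sigma>\theta$, so the hybrid argument covers inverse queries. This proves (b).

### C. Probe energy

Take $U_0=I$, $y_\sigma=\sigma\cdot q/\sqrt m$ with uniform signs $\sigma$, and $\theta=\sqrt{mE}/3$. The coherent states displaced along $\sigma$ to $\langle y_\sigma\rangle=\pm\sqrt{mE}$ have energy $m(E+1)/2\le mE$. They give (i) for large $m$.

An allowed probe with mean position $x$ has $|x|^2/m\le2E_{\rm probe}-1$. Averaged over $\sigma$, the outcome of $y_\sigma$ is sub-Gaussian with variance proxy $|x|^2/m+\frac12\le2E_{\rm probe}$. Hence (ii) holds with $\lambda=e^{-mE/(36E_{\rm probe})}$. It also holds for mixtures of allowed probes, which covers adaptive choices. Lemma S8 proves (c). ∎
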